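# Exact moderate deviation probabilities for quadratic forms in independent subgaussian random variables, with and without symmetry

Claude

*Autonomous unpublished manuscript*

Consider $S=\sum a_{ij}(X_iX_j-EX_iX_j)$, where the $X_i$ are independent, standardized and uniformly subgaussian. Suppose the standard deviation $\sigma$ of $S$ is comparable to the Hilbert–Schmidt norm $\Lambda$ of $A=((a_{ij}))$, and put $\Delta=\Lambda/\|A\|$. The Hanson–Wright bound for $P[S\ge\sigma x]$ has Gaussian form for $x$ up to order $\Delta$. For uniformly bounded variables, symmetric or not, we show that this probability equals the optimal Chernoff bound times $e^{x^2/2}(1-\Phi(x))$, with relative error $O((1+x)/\Delta)$, whenever $1+x\le c\Delta$. For unbounded variables symmetry matters. Up to powers of $\log\Delta$, the relative error tends to zero for $x$ up to $\Delta$ in the symmetric case and up to $\Delta^{2/3}$ in general. The exponent $2/3$ cannot be improved.

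*AMS 2020 subject classifications.* Primary 60F10; Secondary 60E15.

*Key words and phrases.* Quadratic forms, moderate deviations, symmetrization.

---

Let $\{X_i\}$ be a finite or infinite sequence of independent random variables such that, for some $K\ge2$,

$$EX_i=0,\qquad EX_i^2=1,\qquad E\exp\{X_i^2/K^2\}\le2. \tag{1}$$

Let $A=((a_{ij}))$ be real and symmetric with $0<\Lambda^2=\sum a_{ij}^2<\infty$. Let $\|A\|$ be the norm of $A$ on $l_2$, without absolute values on the entries, and put $\Delta=\Lambda/\|A\|$. The series $S=\sum a_{ij}(X_iX_j-EX_iX_j)$ converges almost surely and in quadratic mean [16], and its variance is

$$\sigma^2=2\sum_{i\ne j}a_{ij}^2+\sum_i a_{ii}^2\operatorname{Var}(X_i^2).$$

We assume throughout that

$$\sigma\ge\Lambda/K. \tag{2}$$

This is automatic if the diagonal vanishes or if all $\operatorname{Var}(X_i^2)\ge K^{-2}$. With $\Phi$ the standard normal distribution function, define

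$$\kappa(\theta)=\log Ee^{\theta S},\qquad \Psi(x)=\sup_{\theta\ge0}\{\theta\sigma x-\kappa(\theta)\},\qquad R(x)=\frac{P[S\ge\sigma x]}{e^{-\Psi(x)}\,e^{x^2/2}(1-\Phi(x))}.$$

The inequality $P[S\ge\sigma x]\le\exp\{-c\min(x^2,\Delta x)\}$ goes back to Hanson and Wright [5] for symmetric variables and to Wright [16] in general. Both used the norm of $((|a_{ij}|))$; for the present form see [12]. The two-sided estimates of Latała [6] and Meller [9] also leave unspecified constants in the exponent. For a sum of $n$ identically distributed terms much more is known: the theorem of Cramér [2] and Petrov [11, Chapter VIII] gives $R(x)=1+O((1+x)/\sqrt n)$ for $x=o(\sqrt n)$.

For quadratic forms, Berry–Esseen bounds in terms of $\|A\|/\sigma$ are given in [4]. The relative error bound of Saulis and Statulevičius [13, Theorem 5.1] uses the largest absolute row sum of $A$, which can far exceed $\|A\|$. The closest result is that of Fang and Koike [3, Theorem 3.4]. For bounded variables and zero diagonal they compare $P[S>\sigma x]$ with $1-\Phi(x)$ for $x$ up to order $\Delta^{1/3}$, with relative error $O((1+x)(x^2+\log\Delta)/\Delta)$. Their Theorem 3.3 treats subgaussian variables in a range governed by the fourth cumulant and the largest row of $A$.

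Our aim is to carry the Cramér–Petrov theorem through the whole Gaussian range of the Hanson–Wright bound, and to find out when symmetry can again be dispensed with.

**THEOREM 1.** *Assume (1) and (2). There are an absolute constant $\gamma$ and positive constants $c,C$ depending only on $K$ such that the following hold for $x>0$, with $\ell=(1+\log\Delta)^\gamma$.*

(a) *If $1+x\le c\Delta$, then $R(x)\le C$. If $1+x\le c\Delta/\ell$, then $R(x)\ge c\exp\{-C\ell x^6/\Delta^4\}$.*

(b) *Put*

$$\varepsilon=\begin{cases}(1+x)/\Delta&\text{if }|X_i|\le K\text{ for all }i,\\ \ell\,(1+x)/\Delta&\text{if every }X_i\text{ is symmetric},\\ \ell\,\{(1+x)/\Delta+x^6/\Delta^4\}&\text{in general.}\end{cases}$$

*If $\varepsilon\le c$, then $|R(x)-1|\le C\varepsilon$ and $|\Psi'(x)-x|\le C\varepsilon x$.*

**THEOREM 2.** *Let $n^{1/3}\le x_n=o(n^{1/2})$. For large $n$ there are a matrix with $\Delta$ of order $n^{1/2}$, variables for which (1) and (2) hold with $K=2$, and a point $x\sim x_n$ such that*

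$$R(x)\le C\exp\{-cx^6/\Delta^4\},$$

*with $c,C>0$ absolute. One of the variables is symmetric and all the others are bounded by 2.*

Thus the term $x^6/\Delta^4$ in Theorem 1 is needed. We do not know whether the logarithms are. The error $(1+x)/\Delta$ has the best possible order, since $S$ may be a sum of identically distributed lattice variables. The upper bound in (a) is an analogue of Talagrand's missing factor [14].

The estimate for $\Psi'$ gives consequences in which $\Psi$ does not appear. In the bounded case, for large $\Delta$ and $x\le\Delta^{1/3}$,

$$P[S\ge\sigma x]=(1-\Phi(x))\{1+O((1+x^3)/\Delta)\}.$$

This removes the logarithm and the zero-diagonal requirement from [3, Theorem 3.4]. In all three cases, $P[S\ge\sigma(x+y/x)\mid S\ge\sigma x]\to e^{-y}$ for fixed $y\ge0$ as $x\to\infty$ and $\varepsilon\to0$.

The proof uses Cramér's change of measure, under which the $X_i$ are no longer independent. We apply Wright's symmetrization [16] after this change. The difference of two copies of $S$ is then linear in a family of signs, and these signs form a weakly coupled Ising system with no external field. Duplicate variables are used similarly in statistical mechanics [7].

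We write $|\cdot|$ for the Euclidean norm. For an interval $I$, $|I|$ is its length, $|I|_1=\min(|I|,1)$, and $\Phi(I)$ is its standard normal measure. We use three known facts, in which $C_0$ is absolute.

The first is the Hanson–Wright inequality [12] in Laplace transform form. Let $Z$ have independent centered coordinates with $E\exp\{Z_i^2/L^2\}\le2$, and let $Q$ be symmetric with $\|Q\|\le1/(C_0L^2)$. Then

$$\log E\exp\{Z^TQZ-EZ^TQZ+\langle b,Z\rangle\}\le C_0\Big(L^4\sum q_{ij}^2+L^2|b|^2\Big). \tag{3}$$

The second is concentration for a 1-Lipschitz function $F$; see [8]. If $y$ has density $e^{-V}$ with $\nabla^2V\ge\mathrm{Id}/\alpha$, then

$$\operatorname{Var}F(y)\le\alpha,\qquad P[F(y)\ge EF(y)+u]\le e^{-u^2/2\alpha}. \tag{4}$$

If instead $F$ is convex and its arguments are independent with values in $[-L,L]$, Talagrand's inequality says that $F$ exceeds its median by $u$ with probability at most $2e^{-u^2/16L^2}$.

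The third is a smoothing inequality. If $W$ has characteristic function $\psi$, then for $T>0$ and every interval $I$,

$$|P[W\in I]-\Phi(I)|\le C_0\Big(|I|_1+\frac1T\Big)\int_{-T}^T|\psi(\tau)-e^{-\tau^2/2}|\Big(1+\frac1{|\tau|}\Big)d\tau+\frac{C_0}T. \tag{5}$$

For $|I|\ge1$ this is Esseen's inequality. For $|I|<1$ it follows by integrating Selberg's majorant and minorant of the indicator of $I$. These lie within $2\pi/T$ of the indicator in $L_1$, and their Fourier transforms vanish outside $[-T,T]$; see [15].

**LEMMA 1.** *Let $J$ be real and symmetric with $\|J\|\le\eta\le1/20$. Let $\omega\in\{-1,1\}^n$ have probabilities proportional to $\exp\{\omega^TJ\omega/2\}$, and put $U=\langle w,\omega\rangle$. Then*

$$\big|EU^2-|w|^2\big|\le5\eta|w|^2,\qquad |Ee^{iU}|\le2\exp\Big\{-\tfrac1{10}\sum_{|w_j|\le1}w_j^2\Big\}. \tag{6}$$

*If $r=\eta|w|^2+\sum|w_j|^3\le1/C_0$, then also*

$$|e^{|w|^2/2}Ee^{iU}-1|\le C_0r. \tag{7}$$

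PROOF. We may take $\eta>0$. As in Bauerschmidt and Bodineau [1], put $\Gamma=J+2\eta\,\mathrm{Id}$ and $y=\Gamma\omega+\Gamma^{1/2}g$, with $g$ an independent standard normal vector. The joint density is proportional to $\exp\{\langle y,\omega\rangle-y^T\Gamma^{-1}y/2\}$. So, given $y$, the $\omega_j$ are independent with means $m_j=\tanh y_j$.

The density $e^{-V}$ of $y$ is even, and $\nabla^2V\ge(1/3\eta-1)\mathrm{Id}\ge\mathrm{Id}/5\eta$. Thus (4) holds with $\alpha=5\eta$. Put $N^2=\sum w_j^2m_j^2$. Then $EN^2$ and $E\langle w,m\rangle^2$ are each at most $5\eta|w|^2$. Since $EU^2=|w|^2-EN^2+E\langle w,m\rangle^2$, the first part of (6) follows.

For the second part, note that $|E(e^{iw_j\omega_j}\mid y)|^2=1-(1-m_j^2)\sin^2w_j\le1$. We may therefore discard the coordinates with $|w_j|>1$. The remaining ones give $|E(e^{iU}\mid y)|\le\exp\{-(|w|^2-N^2)/4\}$. Now $N$ is 1-Lipschitz in $y$ and $EN\le|w|/2$. So $P[N>3|w|/4]\le e^{-|w|^2/8}$, and (6) follows.

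Finally, Taylor's formula gives

$$e^{|w|^2/2}E(e^{iU}\mid y)=\exp\Big\{i\langle w,m\rangle+N^2/2+O\big(\textstyle\sum|w_j|^3\big)\Big\}.$$

By Jensen's inequality and (4), $Ee^{N^2}\le\max_jE\exp\{|w|^2y_j^2\}=1+O(\eta|w|^2)$. Since $\langle w,m\rangle$ is centered, $Ee^{i\langle w,m\rangle}=1+O(\eta|w|^2)$. These estimates prove (7). ∎

The next estimates depend on a parameter $L\ge2$. Until the end of the proof of Theorem 1, $a\lesssim b$ means $a\le L^\gamma b$, and $O(b)$ has the same sense. Here $\gamma$ is an absolute constant that may change from line to line. A number is *small* if its modulus is at most $L^{-\gamma}$ for a sufficiently large absolute $\gamma$. We put $r_i^2=\sum_ja_{ij}^2$, so that $r_i\le\|A\|$.

**LEMMA 2.** *Let $Y_1,\dots,Y_n$ be independent and centered with $|Y_i|\le L$. Suppose $\|A\|\le1$, $\sum a_{ij}^2\le\Lambda^2$ and $\Lambda\ge1$. For $b\in\mathbb R^n$ put*

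$$f=Y^TAY-EY^TAY+\langle b,Y\rangle,\qquad s^2=\operatorname{Var}(Y^TAY),\qquad\delta=|\theta|+(1+|b|)/\Lambda.$$

*Let $P_\theta$ have density proportional to $e^{\theta f}$. For small $\theta$ and every $b$,*

$$|E_\theta Y|\lesssim|\theta|(\Lambda+|b|),\qquad\operatorname{Cov}_\theta Y\le3L^2\,\mathrm{Id}, \tag{8}$$

$$|\operatorname{Var}_\theta f-s^2|\lesssim\Lambda^2(\delta+\delta^2). \tag{9}$$

*If also $\delta$ is small and $s\ge\Lambda/L$, then for every interval $I$,*

$$|P_\theta[(f-E_\theta f)/s\in I]-\Phi(I)|\lesssim\delta|I|_1+1/\Lambda. \tag{10}$$

PROOF. Let $Y'$ be an independent copy of $Y$, under $P$ or $P_\theta$ as the case may be. Put $M=(Y+Y')/2$ and $D=(Y-Y')/2$. Let $\omega_i$ be the sign of $D_i$, chosen by a fair coin if $D_i=0$. Then

$$f(Y)-f(Y')=\langle v,\omega\rangle,\qquad v_i=v_i^0+2|D_i|b_i,\qquad v_i^0=4|D_i|(AM)_i,$$

while $f(Y)+f(Y')$ is $2D^TAD$ plus a function of $M$. Condition on all $M_i$ and $|D_i|$. Under $P$ the signs are independent and fair, so $E|v^0|^2=2s^2$. Under $P_\theta$ they have the law in Lemma 1, with $J_{ij}=4\theta|D_i|a_{ij}|D_j|$ and $\eta=4L^2|\theta|$.

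In particular, (6) gives $\operatorname{Var}_\theta\langle a,Y\rangle=2E_\theta\langle a,D\rangle^2\le3L^2|a|^2$. By (3) and the Schwarz inequality, every positive function $F$ of $(Y,Y')$ satisfies

$$E_\theta F\le(EF^2)^{1/2}\exp\{L^\gamma\theta^2(\Lambda+|b|)^2\}. \tag{11}$$

Take $F=e^{\langle a,Y\rangle}$ with $|a|=|\theta|(\Lambda+|b|)$ and apply Jensen's inequality. This completes (8).

We next study $v^0$ under $P$. Write

$$|v^0|^2/16=\sum_{i,j,k}D_i^2a_{ij}a_{ik}M_jM_k=W_1+W_2,$$

where $W_1$ contains the terms with $j=k$. Changing $(Y_i,Y_i')$ changes $W_1$ by $O(r_i^2)$, and $\sum r_i^4\le\Lambda^2$. The bounded differences inequality gives $\log Ee^{\lambda(W_1-EW_1)}\lesssim\lambda^2\Lambda^2$.

For $W_2$ we decouple as in [12]. Let $T$ be a uniformly random set of indices, and let $M_T$ be $M$ with the coordinates outside $T$ set to zero. Put $u_i=D_i^2(AM_{T^c})_i$ for $i\notin T$ and $u_i=0$ otherwise. Then $W_2=8E_T\langle M_T,Au\rangle$. Indeed, a triple of distinct indices is selected with probability $1/8$. A triple with $i=j\ne k$ is selected with probability $1/4$, which also accounts for the terms with $i=k\ne j$.

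Apply Jensen's inequality, then Hoeffding's lemma conditionally on the coordinates outside $T$, and then (3). For small $\lambda$ we obtain

$$Ee^{\lambda W_2}\le\max_TE\exp\{L^\gamma\lambda^2|AM_{T^c}|^2\}\le\exp\{L^\gamma\lambda^2\Lambda^2\}.$$

Let $d$ be the Euclidean distance from $AM$ to the convex set $\{\xi:\|\xi\|_4^4\le6L^4\Lambda^2\}$. It is a convex 1-Lipschitz function of $M$. It has median zero because $E\|AM\|_4^4\le3L^4\Lambda^2$. Thus Talagrand's inequality applies to $d$. Put

$$\Xi=\big||v^0|^2-2s^2\big|/\Lambda+4Ld.$$

Then $v$ has a decomposition $v'+v''$ for which

$$\|v'\|_4^2\lesssim\Lambda,\qquad|v''|\lesssim\Xi+|b|,\qquad\big||v|^2-2s^2\big|\lesssim\Lambda\Xi+\Lambda|b|+|b|^2. \tag{12}$$

The preceding bounds and (11) show that $\log E_\theta e^{\lambda\Xi}\lesssim\lambda^2+\delta^2\Lambda^2$ when $\lambda/\Lambda$ is small. Take first $\lambda=L^{-\gamma}\Lambda\min(\delta,1)$ and then $\lambda=L^{-\gamma}\alpha\Lambda$. For $\delta\le\alpha\le1$ and $u\ge1$ this gives

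$$E_\theta\Xi\lesssim\Lambda(\delta+\delta^2),\qquad P_\theta[\Xi>L^\gamma u\alpha\Lambda]\le e^{-u\alpha^2\Lambda^2}, \tag{13}$$

the first bound holding for every $\delta$. Since $2\operatorname{Var}_\theta f=E_\theta\langle v,\omega\rangle^2$, (9) follows from (6), (12) and (13).

Now suppose that $\delta$ is small and $s\ge\Lambda/L$. Put $\phi_\theta(t)=E_\theta e^{itf}$ and $\tau=ts$. Then $|\phi_\theta(t)|^2=E_\theta e^{it\langle v,\omega\rangle}$.

We first show that $\phi_\theta$ decays. If $|v_i|>T_0$, then $v_i^2\le4(v_i'')^2+16(v_i')^4/T_0^2$. Take $T_0$ and $1/\alpha$ to be large fixed powers of $L$. By (12) and (13), $\sum_{|v_i|\le T_0}v_i^2\ge s^2$ outside an event of probability $e^{-\alpha^2\Lambda^2}$. So (6) gives

$$|\phi_\theta(t)|^2\le3e^{-\tau^2/10}\qquad\text{for small }t. \tag{14}$$

Next we find its modulus for $|\tau|\le\delta^{-1/10}$. Put $Z=\delta+\Xi/\Lambda$. By (13), $E_\theta Z\lesssim\delta$, and the event $[\Xi>\delta^{1/2}\Lambda]$ has probability at most $\exp\{-L^{-\gamma}\delta^{-1/2}\}\le\delta e^{-\tau^2}$. Off this event, (12) shows that $w=tv$ satisfies

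$$|w|^2=2\tau^2+O(\tau^2Z),\qquad\sum|w_i|^3\le|w|\,\|w\|_4^2\lesssim|\tau|^3Z,\qquad\eta|w|^2\lesssim\tau^2\delta.$$

The three error terms are $O(\delta^{1/5})$. So (7) applies, and averaging yields

$$|\phi_\theta(t)|^2=e^{-\tau^2}\{1+O(\delta(1+|\tau|^3))\},\qquad|\tau|\le\delta^{-1/10}. \tag{15}$$

Symmetrization has lost the argument of $\phi_\theta$. We recover it by varying $\theta$; harmonic functions are put to a related use in [10]. Let $1\le\rho\le\delta^{-1/20}$ and consider the disc $|z-\theta|\le2\rho/s$. Replacing $\theta$ by $\operatorname{Re}z$ replaces $\delta$ by a number that is $O(\rho\delta)$. So (9) and (15) apply throughout the disc. In particular $Ee^{zf}$ has no zeros there, and

$$h(z)=\log Ee^{zf}-\log Ee^{\theta f}-(z-\theta)E_\theta f-(z-\theta)^2s^2/2$$

is analytic, with $h(\theta)=0$.

By (9), $h=O(\rho^3\delta)$ on the real diameter. By (15), $\operatorname{Re}h(z)-h(\operatorname{Re}z)=O(\rho^4\delta)$. The Borel–Carathéodory inequality now gives $|h(z)|\lesssim\rho^3\delta s|z-\theta|$ for $|z-\theta|\le\rho/s$. Take $\rho=\max(1,|\tau|)$. For $|\tau|\le\delta^{-1/20}$ we get

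$$E_\theta e^{i\tau(f-E_\theta f)/s}=e^{-\tau^2/2+h(\theta+it)}=e^{-\tau^2/2}\{1+O(\delta|\tau|(1+|\tau|^3))\}.$$

Together with (14), this shows that the integral in (5) is $O(\delta)$ for $T=L^{-\gamma}\Lambda$. That proves (10). ∎

To treat unbounded variables, suppose that $A$ is finite and $\|A\|=1$. Let $0<p\le p_0(K)$ and $L=2K(\log1/p)^{1/2}$. Then $L\ge2K$ and $p$ is small, provided $p_0(K)$ is small enough. The law $\mu_i$ of $X_i$ can be written as

$$\mu_i=(1-p)\mu_i^0+p\mu_i^1,$$

where both laws are centered, $\mu_i^0$ lives on $[-L,L]$, and $\int e^{x^2/L^2}d\mu_i^1\le2$.

To see this, note that the part of $\mu_i$ outside $[-L,L]$ has mass and first absolute moment at most $Cp^2$, while $EX_i^+=EX_i^-\ge c$. Remove that part. Remove also the fraction of $\mu_i$ on $(0,L]$ or on $[-L,0)$ that is needed to restore mean zero. The total mass removed is at most $p$, and the remainder, normalized, is $\mu_i^0$. The bound for $\mu_i^1$ follows from $\int e^{x^2/K^2}d\mu_i^1\le2/p$ and Jensen's inequality. If $\mu_i$ is symmetric, so is $\mu_i^0$.

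Accordingly, let $B$ contain each index independently with probability $p$. Write $X=Y+V$, where $Y$ is supported off $B$ with coordinate laws $\mu_i^0$, and $V$ is supported on $B$ with coordinate laws $\mu_i^1$. Then

$$S=f_{B,V}+q+\chi,\qquad q=V^TAV-E(V^TAV\mid B),\qquad\chi=E(S\mid B).$$

Here $f_{B,V}$ is the function $f$ of Lemma 2 on the indices outside $B$, with $b$ the restriction of $2AV$. Also $\chi=\sum a_{ii}t_i(1_{[i\in B]}-p)$ for some numbers $|t_i|\le L^2$.

Put $\beta^2=\sum_{i\in B}r_i^2$ and $\Omega=\beta^2+|\chi|+|q|+|AV|^2$. Let $H=0$ if all the $X_i$ are symmetric, and $H=\theta^2\Lambda$ otherwise. From now on $P_\theta$ has density proportional to $e^{\theta S}$.

**LEMMA 3.** *There is $\lambda=L^{-\gamma}$ such that, for small $\theta$,*

$$\log E_\theta e^{\lambda\Omega}\lesssim1+p\Lambda^2+H^2. \tag{16}$$

*There is also a nonrandom number $e_\theta$ such that, with $\Omega_1=1+H^2+\Omega$,*

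$$|E_\theta(S\mid B,V)-e_\theta|\lesssim\Omega_1+|\theta|\Lambda\Omega_1^{1/2}. \tag{17}$$

PROOF. Fix $B$. Let $Z_B=E\exp\{\theta f_{B,0}\}$, and let $E^B$ denote expectation for the corresponding tilted law of $Y$. Put $G=e^{\theta q}E^B\exp\{2\theta\langle AV,Y\rangle\}$, so that $E(e^{\theta S}\mid B,V)=e^{\theta\chi}Z_BG$.

The vector $m=E^BY$ satisfies $|\theta m|\lesssim H$. This follows from (8) in general, and $m=0$ in the symmetric case. It is our only use of symmetry. Since the covariance bound in (8) holds for every $b$,

$$0\le\log G-\theta q-2\theta\langle AV,m\rangle\le6L^2\theta^2|AV|^2.$$

Put $N=|q|+|AV|^2$. We claim that

$$1\le E(G\mid B)\le E(Ge^{\lambda N}\mid B)\le2\exp\{\beta^2+L^\gamma H^2\}. \tag{18}$$

The first inequality is Jensen's. For the last, use $2\theta\langle AV,m\rangle\le\lambda|AV|^2+|\theta m|^2/\lambda$ to get

$$Ge^{\lambda N}\le\exp\{L^\gamma H^2+3\lambda|AV|^2+2\lambda|q|\}.$$

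The restrictions of $A$ and $A^2$ to $B$ have Hilbert–Schmidt norm at most $\beta$, and $E(|AV|^2\mid B)\le L^2\beta^2$. So (3) and the Schwarz inequality give (18) when $\lambda$ is small.

The same argument applies if the coordinates of $V$ are drawn from $\mu_i^0$, with $q$ centered accordingly. In that case $Z_BE(G\mid B)=Z_\emptyset$. Hence $1\le Z_\emptyset/Z_B\le2\exp\{\beta^2+L^\gamma H^2\}$. Combining this with (18),

$$E_\theta e^{\lambda\Omega}\le4e^{L^\gamma H^2}\,\frac{E\exp\{2\beta^2+2\lambda|\chi|\}}{E\exp\{\theta\chi-\beta^2\}}.$$

The denominator is at least $e^{-p\Lambda^2}$ by Jensen's inequality. The numerator is at most $2e^{C_0p\Lambda^2}$, because $\log E\exp\{z(1_{[i\in B]}-p)\}\le C_0pz^2$ for $|z|\le3$. This proves (16).

For (17), consider in Lemma 2 the function $f_u=f_{B,0}+u\langle b,Y\rangle$, $0\le u\le1$, under its own tilted law. Its mean has derivative $\langle b,E_\theta Y\rangle+\theta\operatorname{Cov}_\theta(f_u,\langle b,Y\rangle)$ in $u$. By (8) and (9) this is $O(|\theta||b|(\Lambda+|b|))$. So the tilted mean of $f_{B,V}+q$, given $B$ and $V$, is

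$$E^Bf_{B,0}+O(N+|\theta|\Lambda N^{1/2}). \tag{19}$$

Now draw $V$ from the laws $\mu_i^0$ and average (19) with weight $G/E(G\mid B)$. The average of the tilted means is $e_\theta=E^\emptyset f_{\emptyset,0}$. By (18) and Jensen's inequality, the average of $N$ is $O(1+\beta^2+H^2)$. Subtracting the averaged relation from (19) and adding $\chi$ gives (17). ∎

PROOF OF THEOREM 1. Suppose first that $A$ is finite. Normalize so that $\|A\|=1$ and $\Delta=\Lambda$; then $\Lambda/K\le\sigma\le C\Lambda$. Taking $c$ small, we may assume that $\Lambda$ is large. Put $W=(S-\kappa'(\theta))/\sigma$. If $\kappa'(\theta)=\sigma x$ and $u=\theta\sigma$, then $\Psi'(x)=u$ and

$$e^{\Psi(x)}P[S\ge\sigma x]=E_\theta(e^{-uW};W\ge0)=\int_0^\infty e^{-y}P_\theta[0\le W\le y/u]\,dy. \tag{20}$$

For a standard normal $W$ the right side would be $\mathcal M(u)=e^{u^2/2}(1-\Phi(u))$. Both $\mathcal M(u)$ and $|(\log\mathcal M)'(u)|$ are of order $1/(1+u)$.

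Given $B$ and $V$, we are in the setting of Lemma 2 with

$$\delta\le|\theta|+(1+2\Omega^{1/2})/\Lambda,\qquad|s^2-\sigma^2|\lesssim p\Lambda^2+\Omega. \tag{21}$$

The second bound follows from the formula for $\sigma^2$, since the second and fourth moments of $\mu_i^0$ and $\mu_i$ differ by $O(p)$.

Let $\mathcal G=[\Omega\le L^{-\gamma}\Lambda^2]$ with $\gamma$ large. If $p$, $\theta$ and $1/\Lambda$ are small, then on $\mathcal G$ the estimate (10) applies, and both $s^2$ and $\operatorname{Var}_\theta(S\mid B,V)$ lie in $[\sigma^2/2,2\sigma^2]$. If they are smaller still, (16) gives $P_\theta(\mathcal G^c)\le\exp\{-L^{-\gamma}\Lambda^2\}\lesssim1/\Lambda$.

For the upper bound in (a), fix $p$ depending only on $K$. Then $L$ is a constant, and (10) gives

$$P_\theta[W\in I]\le C(|I|+1/\Lambda),\qquad0\le\theta\le c.$$

As $\Lambda$ is large, this forces $\kappa''(\theta)\ge c\sigma^2$. On the other hand, $\kappa'(\theta)\le\kappa(2\theta)/\theta\le C\theta\sigma^2$ by (3). So for $x\le c\Lambda$ the equation $\kappa'(\theta)=\sigma x$ has a solution in this range, with $cx\le u\le Cx$. Then (20) is at most $C/(1+x)$, and so $R(x)\le C$.

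For the remaining assertions on unbounded variables take $p=\Lambda^{-2}$. Powers of $L$ are then absorbed in $C\ell$, and the hypotheses make $\theta$ and $1/\Lambda$ small. By (16), $E_\theta\Omega_1^2\lesssim(1+H)^4$. Put $a=E_\theta(W\mid B,V)$, so that $E_\theta a=0$. Since $H/\Lambda\le\theta^2$, (17) and (21) give

$$E_\theta a^2\lesssim\Lambda^{-2}+\theta^2+\theta^2H^2,\qquad E_\theta(\delta+\delta^2+|s^2/\sigma^2-1|)\lesssim|\theta|+1/\Lambda. \tag{22}$$

Put $\zeta=|\theta|+1/\Lambda+\theta^2H^2$. We claim that

$$|\kappa''(\theta)/\sigma^2-1|\lesssim\zeta,\qquad|P_\theta[W\in I]-\Phi(I)|\lesssim\zeta|I|_1+1/\Lambda. \tag{23}$$

The first bound follows from (9), (22) and the conditional variance formula. For the second, (10) shows that on $\mathcal G$

$$P_\theta[W\in I\mid B,V]=\Phi(I-a)+O\big((\delta+|s^2/\sigma^2-1|)|I|_1+1/\Lambda\big).$$

Expand $\Phi(I-a)$ about $a=0$. The linear term has mean zero and the remainder is $O(a^2|I|_1)$. Averaging, and adding $P_\theta(\mathcal G^c)$, proves (23). In the bounded case, (23) holds with $L=K$ and $H=0$ directly from Lemma 2.

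In each case of (b), therefore, $|\kappa''(\theta)/\sigma^2-1|\le C\varepsilon$ for $0\le\theta\le2x/\sigma$. So $\kappa'(\theta)=\sigma x$ has a solution with $|u-x|\le C\varepsilon x$, which is the assertion about $\Psi'$. At this $\theta$, the second error in (23) is at most $C\varepsilon(|I|_1+1/(1+x))$. Hence (20) differs from $\mathcal M(u)$ by at most $C\varepsilon/(1+x)$. Since $|\mathcal M(u)/\mathcal M(x)-1|\le C\varepsilon$, (b) follows.

For the lower bound in (a), let $\kappa'(\theta)=\sigma x$, so that $\theta\le Cx/\Lambda$. Put $k(z)=\log E(e^{zS}\mid B,V)$. The event $\mathcal G'=\mathcal G\cap[a^2\le4E_\theta a^2]$ has $P_\theta$-probability at least $1/2$. On it, $a/\sigma$ is small by (22), $k'(\theta)=\sigma(x+a)$, and $k''\ge\sigma^2/2$ at all small arguments. So $k'(z)=\sigma x$ for some small $z$ with $|z-\theta|\le2|a|/\sigma$, and

$$k(z)-z\sigma x\ge k(\theta)-\theta\sigma x-a^2.$$

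Tilt the conditional law by $e^{zS}$, and apply (10) to the interval $[0,1/(1+|z|s)]$. On $\mathcal G'$ this gives

$$P[S\ge\sigma x\mid B,V]\ge\frac{c\,e^{k(z)-z\sigma x}}{1+|z|\sigma}\ge\frac{c\,e^{k(\theta)-\theta\sigma x-2a^2}}{1+x}.$$

The density of $(B,V)$ under $P_\theta$ with respect to $P$ is $e^{k(\theta)-\kappa(\theta)}$. Integrating over $\mathcal G'$ therefore yields $R(x)\ge c\exp\{-8E_\theta a^2\}$. By (22), $E_\theta a^2\le1+C\ell x^6/\Lambda^4$, which completes (a).

Finally let $A$ be infinite. Its large finite sections satisfy (1) and (2) with $2K$ in place of $K$, and their values of $\sigma$ and $\Delta$ converge to those of $A$. The corresponding forms converge to $S$ in quadratic mean. By (3), their moment generating functions converge for $|\theta|\le c/\|A\|$. Hence $\Psi$ and $\Psi'$ converge in the range considered. All the bounds are continuous in $x$, so they pass to the limit after adjusting $c$ and $C$. ∎

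PROOF OF THEOREM 2. Let $X_1,\dots,X_n$ have the centered law on the two roots of $y^2=y+1$, so that $X_j^2-1=X_j$. Put $h=x_n^2/\sqrt n$; then $h\to\infty$ and $h=o(\sqrt n)$. Let $X_0$ be symmetric, with $|X_0|=h$ with probability $e^{-h^2}$ and $|X_0|=h_0$ otherwise. Here $h_0\le1$ is chosen to make the variance one. These variables satisfy (1) with $K=2$. With $T=X_1+\dots+X_n$, let

$$S=\sum_{j=1}^n(X_j^2-1)+n^{-1/2}X_0T=(1+X_0/\sqrt n)\,T.$$

Then $\|A\|=(1+\sqrt2)/2$, $\Lambda^2=n+\frac12$ and $\sigma^2=n+1$.

Let $\Psi_0(z)=z^2/2+\cdots$ be the Cramér transform of $X_1$, and put $F(z,y)=\Psi_0(z/(1+y))$. This function is analytic near the origin, and as $(z,y)\to0$,

$$F_y\sim-z^2,\qquad F_{zy}\sim-2z,\qquad F_{zz}\to1.$$

Let $z$ be of order $x_n/\sqrt n$, and write $x=nz/\sigma$. Condition on $X_0$ and apply the Cramér–Petrov theorem to $T$. The negative values of $X_0$ contribute no more than the positive ones, so

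$$\log\{xP[S\ge\sigma x]\}=\max\{g_1(z),g_2(z)\}+O(1), \tag{24}$$

where $g_1(z)=-nF(z,h_0/\sqrt n)$ and $g_2(z)=-h^2-nF(z,h/\sqrt n)$.

We have $g_2-g_1=-h^2+(1+o(1))\sqrt n\,hz^2$. So the two curves cross at some $z_*\sim x_n/\sqrt n$. At that point $g_2'-g_1'\sim2nz_*^3$, and nearby both second derivatives are asymptotic to $-n$. Taylor's formula gives

$$\tfrac12\{g_1(z_*-z_*^3)+g_2(z_*+z_*^3)\}=g_1(z_*)+(\tfrac12+o(1))\,nz_*^6.$$

By (24) and the upper bound in Theorem 1(a), $-\Psi(nz/\sigma)\ge\max\{g_1(z),g_2(z)\}-C$ at $z=z_*\pm z_*^3$. Since $-\Psi$ is concave, it follows that at $x=nz_*/\sigma$,

$$-\Psi(x)\ge g_1(z_*)+(\tfrac12+o(1))\,nz_*^6-C.$$

Comparing with (24) at $z_*$, we obtain $\log R(x)\le C-(\frac12+o(1))nz_*^6$. As $nz_*^6\sim x^6/n^2$, the theorem follows. ∎
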